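# No Damping Will Do: Non-Convergence and PPAD-Completeness of MacKay's Evidence Updates for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacKay's update is the classical way to learn prior variances in automatic relevance determination and the relevance vector machine. For Gaussian regression it is known to ascend the evidence. For classification it is combined with a Laplace approximation, and it has been used in this form since 1992 without a convergence theory. We show that no general guarantee is possible. The update always has an equilibrium, even on separable data. However, on an open set of logistic regression datasets with four features, it fails to converge from almost every starting point. The same holds for its EM and square-root variants and for every choice of per-coordinate step sizes. Moreover, computing an $\varepsilon$-equilibrium is PPAD-complete for an absolute constant $\varepsilon>0$, whereas the corresponding regression problem takes $O(n/\varepsilon^2)$ coordinate steps.

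## 1 Introduction

We study logistic regression with a separate Gaussian prior $w_i\sim\mathcal N(0,\gamma_i)$ on each weight. Given examples $(x_k,y_k)\in\mathbb R^d\times\{\pm1\}$ for $k\in[n]$, put $a_k=y_kx_k$. The posterior mode is

$$w(\gamma)=\arg\min_w\Big\{\ell(w)+\sum_{i}\frac{w_i^2}{2\gamma_i}\Big\},\qquad \ell(w)=\sum_{k=1}^n\psi(a_k^\top w),\quad \psi(m)=\log(1+e^{-m}),\tag{1}$$

where $\gamma_i=0$ forces $w_i=0$. Learning the variances $\gamma\in\mathbb R_+^d$ therefore selects features as well as regularizing them.

The evidence framework (MacKay, 1992a,b) learns $\gamma$ from a Gaussian approximation at the mode. With $w=w(\gamma)$ and $\Gamma=\operatorname{diag}(\gamma)$, define

$$g=-\nabla\ell(w),\quad H=\nabla^2\ell(w),\quad S=H(I+\Gamma H)^{-1},\quad s_i=S_{ii},\quad p_i=\gamma_is_i,\quad r_i=\frac{g_i^2}{s_i}.\tag{2}$$

The number $p_i\in[0,1)$ is one minus the ratio of posterior to prior variance of $w_i$ under this approximation. The update is

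$$\text{MacKay:}\qquad \gamma_i\leftarrow \frac{w_i^2}{p_i}=\gamma_ir_i.\tag{3}$$

This is the training rule of the relevance vector classifier (Tipping, 2001). It is also the generalized Fellner–Schall update (Wood and Fasiolo, 2017, eq. (5)) with one penalty per coefficient.

We answer three questions about it. Does (3) always have a meaningful fixed point? Does a sufficiently damped version reach one? If not, can some other efficient algorithm find one?

### 1.1 Related Work

Most of the theory concerns Gaussian regression, where $H$ does not depend on $\gamma$. Wipf and Nagarajan (2007) gave a convergent alternative to (3). Yu et al. (2024) compared several updates and noted that (3) still lacked a guarantee. Recently, Balaji et al. (2026) showed that $\gamma_i\leftarrow\gamma_ir_i^\theta$ is a valid majorization step for every $\theta\in(0,1]$, and deduced convergence to stationary points. These arguments use the Gaussian evidence as a Lyapunov function.

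For other likelihoods, (3) ignores the dependence of $H$ on $\gamma$. So do the schemes of Schall (1991), Gu (1992), and Breslow and Clayton (1993). Wood and Fasiolo (2017) point out that their ascent guarantee is then lost, and Wood (2008) reports numerical convergence failures for schemes of this kind. One response is to change the target, to a variational bound (Bishop and Tipping, 2000) or to the fully differentiated Laplace approximation (Wood, 2011). To our knowledge, the three questions above have remained open for the original target.

Our proofs borrow the three-species competition pattern of May and Leonard (1975), the stable-manifold argument (Shub, 1987; Lee et al., 2019), and the Pure-Circuit problem of Deligkas et al. (2022). PPAD-hardness of networks of inhibitory threshold units also appears in Papadimitriou and Peng (2021).

**Table 1.** MacKay's update in regression (unit noise, $\pm1$ targets) and in classification.

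| Likelihood | Behavior of the update | Finding an $\varepsilon$-equilibrium |
|---|---|---|
| Gaussian | ascends the evidence (Balaji et al., 2026) | $O(n/\varepsilon^2)$ coordinate steps (Section 2) |
| **Logistic (this work)** | **can oscillate under every damping** | **PPAD-complete for constant $\varepsilon$** |

### 1.2 Main Contribution

- **Existence.** Every dataset has an equilibrium with finite variances, including separable datasets and those with $d>n$ (Theorem 3.3).
- **Non-convergence under damping.** On an open set of datasets with four features, every equilibrium is unstable for all positive per-coordinate step sizes. Almost every run oscillates forever (Theorem 3.4).
- **Exact complexity.** Computing an approximate equilibrium is PPAD-complete. Hardness holds at constant accuracy, with at most three nonzero entries per example (Theorem 3.5).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $e_i$ is a standard basis vector. A dataset is identified with its signed examples $a_k$. These are the rows of a matrix $\Phi\in\mathbb R^{n\times d}$, whose columns are $\phi_i$. The margins are $m_k=a_k^\top w$, and $\sigma(m)=1/(1+e^{-m})$. We set

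$$W=\operatorname{diag}(\psi''(m_k)),\qquad \Sigma=W^{-1}+\Phi\Gamma\Phi^\top,$$

so that $g=\Phi^\top\sigma(-m)$ and $H=\Phi^\top W\Phi$. Coordinates of indexed vectors appear in brackets, as in $\phi_i[k]$.

## 2 Motivation and Instance Design

**Equilibria.** The optimality condition for (1) is $w=\Gamma g$. In particular,

$$w_ig_i=\gamma_ig_i^2=p_ir_i\ge0.\tag{4}$$

A zero variance stays zero under (3), so even $\gamma=0$ is a fixed point. The meaningful fixed points are those at which no discarded feature would grow back.

> **Definition 2.1.** A vector $\gamma\in\mathbb R^d_+$ is an *$\varepsilon$-equilibrium* if $|\min\{p_i,1-r_i\}|\le\varepsilon$ for all $i$. Equivalently, for every $i$,
> $$r_i\le1+\varepsilon,\qquad\text{and}\qquad p_i\le\varepsilon\ \text{ or }\ r_i\ge1-\varepsilon.\tag{5}$$
> An *equilibrium* is a $0$-equilibrium.

**Scale invariance.** Multiplying feature $i$ by $c\ne0$ and dividing $\gamma_i$ by $c^2$ leaves the margins, $p$ and $r$ unchanged. Thus $\varepsilon$ has no units, and hardness at constant $\varepsilon$ cannot be produced by rescaling an instance.

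**Damping.** The usual remedy for an oscillating iteration is to shorten its steps. We allow the following general form.

> **Algorithm 1: Damped MacKay iteration**
>
> **Require:** $\gamma^0\in(0,\infty)^d$, step-size functions $\lambda_i(\cdot)$, exponents $\theta_i$.
>
> For $t=0,1,\dots$:
> 1. Compute $w(\gamma^t)$ and $r(\gamma^t)$.
> 2. Set $\gamma^{t+1}=T(\gamma^t)$, where $T_i(\gamma)=\gamma_i\,\chi_i(\gamma)^{\theta_i}$ and $\chi_i=1+\lambda_i\cdot(r_i-1)$.

Taking $\lambda_i=\theta_i=1$ gives (3), and $\lambda_i=1,\ \theta_i=\frac12$ gives the square-root update. With $\theta_i=1$, the choice $\lambda_i=p_i$ is EM under the Laplace approximation. A constant $\lambda_i=\lambda$ averages old and new variances, while $\lambda_i=\lambda/(\lambda+(1-\lambda)r_i)$ averages old and new precisions.

**Where the symmetry breaks.** The next lemma describes how the variances influence one another.

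> **Lemma 2.2 (Sensitivity).** The quantities in (2) are real-analytic in $\gamma\in\mathbb R_+^d$ and in the data, provided no column $\phi_i$ is zero. With $v_i=(I+\Gamma H)^{-1}e_i$,
> $$B_{ij}:=\frac{\partial(s_i-g_i^2)}{\partial\gamma_j}=2g_ig_jS_{ij}-S_{ij}^2+g_j\,\nabla^3\ell(w)[v_i,v_i,v_j].\tag{6}$$

For a quadratic loss the last term vanishes and $B$ is symmetric, as a Hessian must be. For the logistic loss, feature $j$ can suppress feature $i$ without being suppressed in return.

**Design of the datasets.** Consider an example with entries of size $\nu^{-2}$ and margin $m$ satisfying $e^{-m}\approx\nu^6$. It adds order $\nu^4$ to the gradient and $\nu^2$ to the Hessian, but order $1$ to the third derivative. Such examples let us prescribe the last term of (6) while barely changing the others.

A *network* is a directed graph on a vertex set $V$, without loops or parallel edges, whose in-degrees and out-degrees are at most $2$. Each edge $j\to i$ has a label $c_{ij}\in[5]$, and each vertex has a label $\beta_i\in[25]$. Its interaction matrix is

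$$A_{ii}=1+2\operatorname{outdeg}(i),\qquad A_{ij}=2c_{ij}^2\ \text{ if }j\to i,\qquad A_{ij}=0\ \text{ otherwise.}$$

We use the features $\{0\}\cup V$, so $d=|V|+1$. For an integer $L\ge1$, set

$$\nu=3^{-L},\qquad N=d\nu^{-8},\qquad \kappa_i=\nu^2\Big(\sum_jA_{ij}-1\Big)+\nu^3\beta_i.$$

The dataset $\mathcal D_L$ consists of the following signed examples:

- *Anchor examples:* $3N$ copies of $e_0$ and $N$ copies of $-e_0$.
- *Vertex examples:* $e_i,\ e_i,\ e_i,\ -e_i,\ \kappa_ie_i$ for each $i\in V$.
- *Edge examples:* the two vectors $6Le_0+\nu^{-2}(\pm c_{ij}e_i-e_j)$ for each edge $j\to i$.

The anchor examples hold $w_0$ near $\log3$, which gives the edge examples the desired margin. The vertex examples put each feature just above the threshold of relevance.

> **Proposition 2.3 (Embedding).** There are absolute constants $C$ and $L_0$ with the following property. For every network, every $L\ge L_0$ and every $\nu^4$-equilibrium $\gamma$ of $\mathcal D_L$, the vector $u=(\gamma_i/\nu^3)_{i\in V}$ satisfies
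> $$0\le u_i\le C,\qquad|\min\{u_i,(Au-\beta)_i\}|\le C\nu\qquad(i\in V).$$

The statement is global. *Every* approximate equilibrium, wherever it lies in the orthant, approximately solves a prescribed linear complementarity problem, whose matrix need not be symmetric.

**Comparison with the sequential method of Tipping and Faul (2003).** That method freezes $W$ and the working response $\tilde y=\Phi w+W^{-1}\sigma(-m)$. It decreases $\mathcal L=\log\det\Sigma+\tilde y^\top\Sigma^{-1}\tilde y$ along one coordinate and then refits the mode.

We have $\phi_i^\top\Sigma^{-1}\tilde y=g_i$ and $\phi_i^\top\Sigma^{-1}\phi_i=s_i$. Hence adding $\tau/s_i$ to $\gamma_i$, for $\tau\ge-p_i$, changes $\mathcal L$ by

$$\log(1+\tau)-\frac{r_i\tau}{1+\tau}=\int_0^\tau\frac{1+z-r_i}{(1+z)^2}\,dz.$$

So no move helps exactly when $\gamma$ is an equilibrium. If (5) fails for some $\varepsilon\in(0,1)$, then one of $\tau=\pm\varepsilon$ is feasible and gains at least $\varepsilon^2/8$. Their stopping rule, run to a small tolerance, therefore certifies an $\varepsilon$-equilibrium.

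In regression with unit noise and $\pm1$ targets, $W=I$ and $\tilde y=y$ never change. Since $\mathcal L\ge0$ and $\mathcal L(0)=n$, at most $8n/\varepsilon^2$ such moves reach an $\varepsilon$-equilibrium.

## 3 Convergence and Complexity Analysis

### 3.1 Assumptions

> **Assumption 3.1 (Nonzero features).** No column $\phi_i$ is zero.

This is needed only to define $r_i$, and we assume it throughout.

> **Assumption 3.2 (Admissible damping).** Each $\theta_i$ lies in $(0,1]$. Each $\lambda_i$ is real-analytic on $\mathbb R_+^d$, with $\lambda_i(\gamma)\in(0,1]$ whenever $\gamma_i>0$.

All the variants listed after Algorithm 1 qualify. The step sizes may be arbitrarily small, may differ between coordinates, and may be tuned to the dataset.

### 3.2 Main Results

**Existence.** On separable data the unregularized weights diverge, so one might expect the equilibrium variances to be infinite. They are not.

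> **Theorem 3.3.** Every dataset has an equilibrium. For rational data of bit length $b$, all equilibria lie in $[0,2^{\operatorname{poly}(b)}]^d$.

**Dynamics.** The iteration need not find any of them.

> **Theorem 3.4.** There are an integer $n$ and a nonempty open set of datasets $\Phi\in\mathbb R^{n\times4}$ with the following property. For every dataset in the set, every damping satisfying Assumption 3.2, and Lebesgue-almost every $\gamma^0\in(0,\infty)^4$, the iterates of Algorithm 1 are bounded, and neither $\gamma^t$ nor $w(\gamma^t)$ converges.

**Discussion on Theorem 3.4.** The dataset is fixed before the damping is chosen, so the failure is not caused by overshooting. It survives random restarts and small perturbations of the data. Permanently deleting features with small variance may halt a run, but not at an equilibrium, because every equilibrium of these datasets uses all four features.

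**Complexity.** The last result applies to arbitrary algorithms, including those with line searches, momentum or sequential updates.

> **Theorem 3.5.** Given a rational dataset and a rational $\varepsilon\in(0,1)$ in binary, computing a rational $\varepsilon$-equilibrium is PPAD-complete. There is an absolute constant $\varepsilon_0>0$ such that the problem is PPAD-hard for $\varepsilon=\varepsilon_0$. This holds even if $n=O(d)$, every example has at most three nonzero entries, and all entries come from a fixed finite set.

**Comparison with prior work.** Unless all of PPAD is solvable in polynomial time, no polynomial-time method always meets the stopping rule of Tipping and Faul (2003) at a small constant tolerance.

The theorem also obstructs extending the ascent arguments of Wipf and Nagarajan (2007) and Balaji et al. (2026). Suppose a polynomial-time update, acting on vectors of polynomially bounded bit length, strictly improved a polynomial-time computable merit function at every point that is not an $\varepsilon_0$-equilibrium. Finding an $\varepsilon_0$-equilibrium would then reduce to local search, giving $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

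These are worst-case results for general feature matrices. We make no claim for a particular kernel or for random data. The constants are not optimized: $\varepsilon_0$ is very small, and $n$ in Theorem 3.4 is very large.

**Proof technique.** The main difficulty in Proposition 2.3 is to exclude equilibria far from the region where a Taylor expansion is valid. The edge examples always push positive weights down, which confines those weights to $O(\nu^2)$. Convexity of $\ell$ then excludes negative weights. For Theorem 3.4 we embed a triangle whose $2\times2$ principal minors are all negative, so that no diagonal scaling stabilizes it. For Theorem 3.5 we embed a cyclic Boolean circuit.

# Supplementary Material

## A Technical Lemmas

> **Lemma A.1.** We have $0\preceq S\preceq H$, $(I+\Gamma H)^{-1}=I-\Gamma S$, and $s_i=\phi_i^\top\Sigma^{-1}\phi_i>0$. If $H\succeq he_ie_i^\top$ with $h>0$, then
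> $$\frac h{1+\gamma_ih}\le s_i\le\frac{H_{ii}}{1+\gamma_iH_{ii}},\qquad r_i\le\frac{g_i^2}h+w_ig_i.\tag{7}$$

*Proof.* The formula for $(I+\Gamma H)^{-1}$ is immediate. From $\Sigma W\Phi=\Phi(I+\Gamma H)$ we get $S=\Phi^\top\Sigma^{-1}\Phi$. By Woodbury's identity,

$$v^\top Sv=\min_\xi\big\{(v-\Gamma^{1/2}\xi)^\top H(v-\Gamma^{1/2}\xi)+\|\xi\|^2\big\},$$

so $S\preceq H$. Now take $v=e_i$. Replacing $H$ by $he_ie_i^\top$ gives the lower bound on $s_i$, and restricting $\xi$ to multiples of $e_i$ gives the upper bound. The lower bound and (4) give the bound on $r_i$. ∎

For the next two lemmas, fix an integer $K\ge2^{n+3}d$ with two properties. Every nonzero entry of $\Phi$ has magnitude in $[1/K,K]$, and every invertible square submatrix has an inverse of $\ell_\infty$ operator norm at most $K$. For rational data, Cramer's rule provides such a $K$ of polynomial bit length.

Let $\Phi_I$ be any column submatrix. If the system $\Phi_I\xi\ge b$ is feasible, a basic point of a minimal face is a solution with $\|\xi\|_\infty\le K\|b\|_\infty$.

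Comparing $w$ with $0$ in (1) also gives

$$e^{-m_k}\le2^n,\qquad w_i^2\le2n\gamma_i.\tag{8}$$

> **Lemma A.2 (Flat features shrink).** Suppose $\Sigma\preceq2(W^{-1}+\tau I)$ for some $\tau\ge1$, and $s_i\le1/(K^4\tau)$. Then $r_i<1$.

*Proof.* Write $W_k=W_{kk}$. By Lemma A.1,

$$s_i\ge\frac12\sum_k\frac{\phi_i[k]^2}{W_k^{-1}+\tau}.$$

Thus every $k$ with $\phi_i[k]\ne0$ has $W_k^{-1}+\tau\ge K^2\tau/2$, and hence $W_k^{-1}\ge K\tau$. Substituting back gives $s_i\ge H_{ii}/4$.

Since $W_k^{-1}=2+e^{m_k}+e^{-m_k}$, (8) gives $e^{m_k}\ge K/2>4n$ for these $k$. Using Cauchy–Schwarz and $\sigma(-m_k)^2/W_k=e^{-m_k}$,

$$g_i^2\le H_{ii}\sum_{k:\,\phi_i[k]\ne0}e^{-m_k}<H_{ii}/4\le s_i.\qquad∎$$

> **Lemma A.3 (A priori bound).** If $r_i\ge1$ for every $i$ with $\gamma_i>1$, then $\max_i\gamma_i\le K^{9d}$.

*Proof.* Suppose not. Then one of the $d$ intervals $(K^{9j},K^{9j+9}]$, $0\le j<d$, contains no $\gamma_i$. So there is $G\ge1$ such that the set $I=\{i:\gamma_i>G\}$ is nonempty and $\gamma_i>K^9G$ on $I$.

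Consider replacing $w_I$ by a vector $\xi$ for which every new margin is at least $\min\{m_k,\log(8n)\}$. This linear system is feasible, since $w_I$ solves it. By (8), its right-hand side has magnitude at most $K+dK^2\sqrt G\le K^3\sqrt G$. It therefore has a solution with $\|\xi\|_\infty\le K^4\sqrt G$.

The replacement raises $\ell$ by at most $n\psi(\log(8n))\le1/8$. By $r_i\ge1$ on $I$, (4), and the optimality of $w$,

$$\sum_{i\in I}p_i\le\sum_{i\in I}\frac{w_i^2}{\gamma_i}\le\frac14+\sum_{i\in I}\frac{\xi_i^2}{\gamma_i}\le\frac14+\frac dK\le\frac12.$$

The left side equals $\operatorname{tr}\big(\Sigma^{-1}\sum_{i\in I}\gamma_i\phi_i\phi_i^\top\big)$. Hence $\sum_{i\in I}\gamma_i\phi_i\phi_i^\top\preceq\Sigma/2$. The remaining columns contribute a matrix of norm at most $ndK^2G$ to $\Sigma$, so the first hypothesis of Lemma A.2 holds with $\tau=K^3G$.

For $i\in I$ we also have $s_i=p_i/\gamma_i\le1/(K^9G)$. Lemma A.2 gives $r_i<1$, a contradiction. ∎

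The next lemma is standard. We include its proof because our maps need not be invertible.

> **Lemma A.4 (Unstable fixed points).** Let $T$ be $C^1$ near a fixed point, and suppose its Jacobian $J$ there has an eigenvalue of modulus greater than $1$. Then the fixed point has an open neighborhood $U$ such that the points whose forward orbits remain in $U$ form a null set.

*Proof.* Split the space as $E^u\oplus E^c$, according to eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $1<\rho_1<\rho_2$ such that $\|Jv\|\ge\rho_2\|v\|$ on $E^u$ and $\|Jv\|\le\rho_1\|v\|$ on $E^c$. Use the maximum of the two norms on the whole space. Let $U$ be a ball on which $T-J$ is $(\rho_2-\rho_1)/2$-Lipschitz.

Suppose the difference $\Delta$ of two points in $U$ satisfies $\|\Delta^u\|\ge\|\Delta^c\|$. The difference of their images satisfies the same inequality, and its unstable part is larger by a factor of at least $(\rho_1+\rho_2)/2>1$. So two distinct points that remain in $U$ forever must have $\|\Delta^u\|<\|\Delta^c\|$. All such points lie on a Lipschitz graph over a subset of $E^c$, which is null. ∎

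> **Lemma A.5 (No diagonal stabilization).** Let $b_0>0$ and
> $$A_\triangle=\begin{pmatrix}5&2&18\\18&5&2\\2&18&5\end{pmatrix}.$$
> Suppose every principal minor of $B\in\mathbb R^{4\times4}$ is within $1\%$ of the corresponding minor of $\operatorname{diag}(b_0,A_\triangle)$. Then, for every positive diagonal matrix $D$, the matrix $DB$ has an eigenvalue with negative real part.

*Proof.* Write $\det(\zeta I+DB)=\zeta^4+\alpha_1\zeta^3+\alpha_2\zeta^2+\alpha_3\zeta+\alpha_4$. If the claim fails, this polynomial factors as $(\zeta^2+x\zeta+y)(\zeta^2+x'\zeta+y')$ with $x,y,x',y'\ge0$. Then all $\alpha_j\ge0$, and

$$\alpha_2\alpha_3=(y+y'+xx')(xy'+x'y)\ge(x+x')yy'=\alpha_1\alpha_4.\tag{9}$$

The principal minors of $A_\triangle$ of orders $1,2,3$ are $5,\,-11,\,5425$. With $D=\operatorname{diag}(D_0,\dots,D_3)$, put $b=b_0D_0$ and

$$P_1=5(D_1+D_2+D_3),\quad P_2=11(D_1D_2+D_1D_3+D_2D_3),\quad P_3=5425\,D_1D_2D_3.$$

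Let $X=P_2/(bP_1)$ and $Y=bP_2/P_3$. Since $\alpha_j$ is the sum of the principal minors of $DB$ of order $j$,

$$\alpha_1\ge0.99P_1,\quad\alpha_4\ge0.99\,bP_3,\quad\alpha_2\le bP_1(1.01-0.99X),\quad\alpha_3\le P_3(1.01-0.99Y).$$

Newton's inequality gives $XY\ge3\cdot121/(5\cdot5425)>1/81$, so $\max\{X,Y\}>1/9$. Therefore

$$\alpha_2\alpha_3\le1.01\cdot0.9\,bP_1P_3<0.99^2\,bP_1P_3\le\alpha_1\alpha_4,$$

which contradicts (9). ∎

Finally, we use two published results.

> **Lemma A.6 (Etessami and Yannakakis, 2010).** Consider a family of self-maps $F$ of explicitly given rational boxes. Suppose $F$ can be evaluated to $q$ bits in time polynomial in $q$ and the input size, and has Lipschitz constant at most $2^{\operatorname{poly}(\text{input size})}$. Then, given $\delta>0$ in binary, finding a rational $\gamma$ with $\|F(\gamma)-\gamma\|_\infty<\delta$ is in PPAD.

> **Lemma A.7 (Pure-Circuit; Deligkas et al., 2022).** The following problem is PPAD-complete. We are given nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. Assign to each node a value in $\{0,1,\bot\}$ subject to:
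> - **NOR** (two inputs, one output). If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
> - **PURIFY** (one input, two outputs). At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## B Proof of Main Results

### B.1 Proof of Lemma 2.2

The mode is the unique solution of $w+\Gamma\nabla\ell(w)=0$. The derivative of this equation in $w$ is $I+\Gamma H$, whose eigenvalues are at least $1$. The implicit function theorem and $s_i>0$ give analyticity.

Differentiating in $\gamma_j$ yields $\partial_jw=g_jv_j$, so $\partial_jg=-g_jSe_j$ and $\partial_j(g_i^2)=-2g_ig_jS_{ij}$. Differentiating the definition of $S$ gives

$$\partial_jS=(I+H\Gamma)^{-1}(\partial_jH)(I+\Gamma H)^{-1}-Se_je_j^\top S,\qquad\partial_jH=g_j\nabla^3\ell(w)[\cdot,\cdot,v_j].$$

Taking the $(i,i)$ entry proves (6). ∎

### B.2 Proof of Proposition 2.3

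All implied constants are absolute, and $L$ is sufficiently large. Let $f(z)=3\psi(z)+\psi(-z)$, so that

$$-f'(z)=1-2\tanh(z/2),\qquad f''(z)=1-\tanh^2(z/2),\qquad f'(\log3)=0.$$

The anchor examples contribute $Nf(w_0)$ to $\ell$. The examples of vertex $i$ contribute $f(w_i)+\psi(\kappa_iw_i)$, where $0<\kappa_i=O(\nu^2)$. There are at most $4d$ edge examples, and at most eight involve a given $i\in V$. Fix a $\nu^4$-equilibrium $\gamma$.

**Step 1: the anchor is pinned.** We have $s_0\le H_{00}\le N+36dL^2\le2N$ and $r_0\le2$, so $|g_0|\le2\sqrt N$. The edge examples contribute at most $24dL$ to $g_0$. Thus

$$|f'(w_0)|\le2N^{-1/2}+24dL/N=O(\nu^4).$$

Since $f'$ is increasing with a simple zero at $\log 3$,

$$w_0=\log3+O(\nu^4),\qquad e^{-6Lw_0}=\nu^6(1+O(\nu^2)).\tag{10}$$

**Step 2: positive weights are $O(\nu^2)$.** Let $i\in V$ have $w_i>0$, and put $\tau=\tanh(w_i/2)$.

The two examples of any edge at $i$ make a nonpositive total contribution to $g_i$. For an outgoing edge, both have a negative $i$-th entry. For an incoming edge, the entries are opposite, and the example with the positive entry has the larger margin. As $w_i=\gamma_ig_i$, we get

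$$0<g_i\le1-2\tau+\kappa_i,$$

and in particular $\tau\le0.6$.

Apply (7) with $h=1-\tau^2$, and use $w_i=2\operatorname{artanh}\tau\le2\tau/(1-\tau^2)$. This gives

$$r_i\le\frac{g_i(g_i+2\tau)}{1-\tau^2}\le\frac{(1-2\tau+\kappa_i)(1+\kappa_i)}{1-\tau^2}\le1-\tau+O(\nu^2).$$

Now use (5). If $r_i\ge1-\nu^4$, then $\tau=O(\nu^2)$. Otherwise $p_i\le\nu^4$, so (7) gives $\gamma_i=O(\nu^4)$ and $w_i=\gamma_ig_i=O(\nu^4)$. In both cases $w_i=O(\nu^2)$.

**Step 3: no weight is negative.** Let $w^+$ be the coordinatewise positive part of $w$. By Step 2 and (10), every edge example has $e^{-a^\top w^+}=O(\nu^6)$. Hence

$$-\partial_i\ell(w^+)=1+O(\nu^2)>0\qquad(i\in V).$$

Convexity gives $\langle\nabla\ell(w)-\nabla\ell(w^+),w-w^+\rangle\ge0$, that is,

$$\sum_{i:\,w_i<0}w_ig_i\le\sum_{i:\,w_i<0}w_i\big(-\partial_i\ell(w^+)\big).$$

The left side is nonnegative by (4). The right side is negative unless the sum is empty. Therefore $w=w^+$, and for $i\in V$,

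$$0\le w_i=O(\nu^2),\qquad g_i=1+O(\nu^2),\qquad\gamma_i=w_i/g_i=w_i+O(\nu^4).$$

**Step 4: expansion.** For an edge $j\to i$, define

$$Q_{ij}=2\exp(w_j/\nu^2)\cosh(c_{ij}w_i/\nu^2),\qquad\text{so that}\quad 2\le Q_{ij}=O(1).$$

By (10), the values of $\psi''$ on the two examples of this edge sum to $\nu^6Q_{ij}+O(\nu^8)$. Consequently, for $i\in V$,

$$g_i=1-w_i+\frac{\kappa_i}2+O(\nu^4),\qquad H_{ii}=1+\nu^2\Big(\sum_{j\to i}c_{ij}^2Q_{ij}+\sum_{i\to l}Q_{li}\Big)+O(\nu^4).$$

Row $i$ of $H$ has at most five nonzero off-diagonal entries, each of size $O(\nu^2)$. The anchor and vertex examples give $H\succeq I/2$. So the Schur complement $h$ of $H$ onto coordinate $i$ equals $H_{ii}-O(\nu^4)$. Since $H\succeq he_ie_i^\top$, (7) yields

$$s_i=H_{ii}-w_i+O(\nu^4)=1+O(\nu^2),\qquad p_i=w_i+O(\nu^4).$$

Substituting the definition of $\kappa_i$ into $r_i-1=(g_i^2-s_i)/s_i$ gives

$$r_i-1=\nu^3\beta_i-w_i-\nu^2\Big(\sum_{j\to i}c_{ij}^2(Q_{ij}-2)+\sum_{i\to l}(Q_{li}-2)\Big)+O(\nu^4).\tag{11}$$

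**Step 5: linearization.** The bracket in (11) is nonnegative, so either alternative in (5) forces $w_i=O(\nu^3)$. Thus $u_i=O(1)$, and Taylor expansion gives $\nu^2(Q_{ij}-2)=2w_j+O(\nu^4)$. It follows that

$$1-r_i=\nu^3(Au-\beta)_i+O(\nu^4),\qquad p_i=\nu^3u_i+O(\nu^4).$$

Dividing $|\min\{p_i,1-r_i\}|\le\nu^4$ by $\nu^3$ finishes the proof. ∎

### B.3 Proof of Theorem 3.3

Let $\bar\gamma=K^{9d}+1$, and let $\Pi$ be the projection onto $[0,\bar\gamma]^d$. For $\delta\ge0$, define the continuous map

$$F_\delta(\gamma)=\Pi\big(\gamma+g^2-s-\delta\mathbf 1\big),\tag{12}$$

where the square is taken coordinatewise. By Brouwer's theorem, $F_0$ has a fixed point.

At that point, $\gamma_i>0$ implies $r_i\ge1$. Lemma A.3 then shows that every $\gamma_i<\bar\gamma$, which in turn implies $r_i\le1$ for all $i$. So the fixed point is an equilibrium. The same lemma bounds every equilibrium by $K^{9d}$. ∎

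### B.4 Proof of Theorem 3.4

Take the complete directed graph on $V=\{1,2,3\}$, with $c_{i,i+1}=1$, $c_{i,i+2}=3$ (indices modulo $3$) and $\beta_i=25$. Its interaction matrix is $A_\triangle$. In Steps 1 and 2, limits are as $L\to\infty$, uniformly over the equilibria of $\mathcal D_L$.

**Step 1: location of the equilibria.** The system $\min\{u,A_\triangle u-25\cdot\mathbf 1\}=0$ has the unique solution $u=\mathbf 1$. By cyclic symmetry there are four supports to check:

- The empty support violates $A_\triangle u\ge25\cdot\mathbf 1$.
- Support $\{1\}$ gives $u_1=5$ and $(A_\triangle u)_3=10<25$.
- Support $\{1,2\}$ gives $u_1=-75/11<0$.
- Full support gives $u=\mathbf 1$, since $A_\triangle$ is invertible.

Proposition 2.3 and compactness now give $\gamma_i/\nu^3\to1$ for $i\in V$.

For the anchor, Step 1 of Section B.2 gives $\gamma_0=w_0/g_0\ge1/(2\sqrt N)$. Also $H\succeq(N/2)e_0e_0^\top$, so $p_0\to1$ by (7). Since $r_0=1$, (4) gives

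$$g_0\to1/\log3,\qquad\gamma_0\to(\log3)^2,\qquad s_0=g_0^2.$$

In particular, for large $L$ every equilibrium is strictly positive.

**Step 2: the matrix $B$.** We use the estimates of Section B.2. Let $\Delta$ be the diagonal part of $I+\Gamma H$. Then $I+\Gamma H=\Delta(I+R)$ with $\|R\|=O(\nu^5)$. Moreover, $\Delta_{00}=\Theta(N)$ and $\Delta_{jj}=1+O(\nu^3)$ for $j\in V$. Hence

$$\|v_0\|=O(1/N),\qquad v_j=e_j+O(\nu^3)\quad(j\in V).$$

Row $0$ of the equation $(I+\Gamma H)v_j=e_j$ further gives $v_j[0]=O(1/N)$ for all $j$.

For $i\in V$, row $i$ of $H$ is $e_i^\top+O(\nu^2)$. So $S_{ij}=e_i^\top Hv_j$ tends to $1$ if $j=i$ and to $0$ otherwise.

Next consider the third derivative. The anchor examples contribute $O(N\cdot N^{-3})$ to $\nabla^3\ell[v_i,v_i,v_j]$. The vertex examples contribute $o(1)$, because $f'''(0)=0$. Each edge example has entries $O(\nu^{-2})$ and $\psi'''(m)=-\nu^6(1+o(1))$. So the expression tends to zero if $i=0$ or $j=0$, and otherwise equals $\partial_i^2\partial_j\ell+o(1)$.

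In the limit, the two examples of an edge $j\to i$ contribute

$$2c_{ij}^2\ \text{ to }\ \partial_i^2\partial_j\ell,\qquad2\ \text{ to }\ \partial_j^3\ell,\qquad0\ \text{ to }\ \partial_j^2\partial_i\ell\ \text{ and }\ \partial_i^3\ell.$$

Since $g_i\to1$ on $V$, formula (6) gives

$$B\to\operatorname{diag}\big((\log3)^{-4},A_\triangle\big).$$

Fix $L$ so large that every equilibrium is positive and satisfies the hypothesis of Lemma A.5 with $0.5\%$ in place of $1\%$. Note also that at $\gamma=0$ we have $g_0>0$ and $g_i=1+\kappa_i/2-2\nu^{-2}\ne0$ for $i\in V$.

**Step 3: boundedness and perturbation.** The dataset contains $\pm e_i$ for every feature. So $\ell$ is coercive, uniformly over a small neighborhood of $\mathcal D_L$. On that neighborhood, $w(\gamma)$ and $g(\gamma)$ are uniformly bounded, and $H\succeq\mu I$ for some $\mu>0$. By (7), there is a constant $M$ such that

$$\gamma_ir_i\le w_ig_i/\mu+w_i^2\le M\qquad\text{for all }\gamma.$$

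Therefore all equilibria lie in $[0,M]^4$. Also $T_i(\gamma)\le\gamma_i\max\{1,r_i\}\le\max\{\gamma_i,M\}$, so all orbits are bounded.

By continuity and compactness, equilibria of datasets tending to $\mathcal D_L$ accumulate only at equilibria of $\mathcal D_L$. After shrinking the neighborhood, every dataset in it has three properties: its equilibria are positive, Lemma A.5 applies at each of them, and $r_i(0)>0$ for all $i$. Fix such a dataset and an admissible damping.

**Step 4: all equilibria are unstable.** At an equilibrium, the Jacobian of $T$ is $I-DB$, where $D$ is diagonal with $D_{ii}=\theta_i\lambda_i\gamma_i/s_i>0$. By Lemma A.5, this Jacobian has an eigenvalue with real part greater than $1$.

Cover the compact set of equilibria by finitely many neighborhoods from Lemma A.4. We obtain a null set $Z$ that is visited by every orbit converging to an equilibrium.

**Step 5: almost every orbit avoids $Z$.** Wherever all $\chi_i>0$, the Jacobian of $T$ is

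$$\operatorname{diag}(\chi_i^{\theta_i-1})\,\big[\operatorname{diag}(\chi_i)+\operatorname{diag}(\theta_i\gamma_i)\,\partial\chi/\partial\gamma\big].$$

Multiply the determinant of the bracket by $\prod_i\chi_i$. The result is analytic in $\gamma$, and at $\gamma=0$ it equals $\prod_i\chi_i(0)^2>0$. Its zero set $Z_0$ in $(0,\infty)^4$ is therefore null.

Outside $Z_0$, the map $T$ is a local diffeomorphism into $(0,\infty)^4$, so preimages of null sets are null. By induction and a countable union, almost every orbit stays positive and never visits $Z_0\cup Z$.

**Step 6: such orbits do not converge.** Suppose a positive orbit converges to $\gamma^*$. If $\gamma_i^*>0$, then $\chi_i(\gamma^*)=1$, so $r_i(\gamma^*)=1$. If $\gamma_i^*=0$, then $r_i(\gamma^*)\le1$, because otherwise the positive sequence $\gamma_i^t$ would eventually be nondecreasing. So $\gamma^*$ is an equilibrium and the orbit visits $Z$. By Step 5, $\gamma^t$ fails to converge for almost every start.

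Finally, suppose $w(\gamma^t)$ converges. Then $g(\gamma^t)$ converges too. If $g_i$ has a nonzero limit, then $\gamma_i^t=w_i/g_i$ converges. If $g_i\to0$, then $r_i\to0$ by (7), so $\gamma_i^t$ is eventually nonincreasing and again converges. Thus convergence of the weights would imply convergence of $\gamma^t$. ∎

### B.5 Proof of Theorem 3.5

**Membership.** Use the map $F_\delta$ from (12) with $\delta=\varepsilon/(2K^7\bar\gamma)$.

We first check the hypotheses of Lemma A.6. The mode is $\Gamma^{1/2}\xi$, where $\xi$ minimizes the $1$-strongly convex function $\ell(\Gamma^{1/2}\xi)+\|\xi\|^2/2$ and satisfies $\|\xi\|^2\le2n$. The ellipsoid method computes it to $q$ bits in polynomial time.

The first three derivatives of $\ell$ are globally bounded by $K^{O(1)}$. By Lemma A.1, $\|(I+\Gamma H)^{-1}\|\le1+\bar\gamma\|H\|$. So $g$ and $s$ can be evaluated with polynomial loss of precision, and (6) bounds the Lipschitz constant of $F_\delta$ by $K^{O(d)}$.

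It remains to show that any $\gamma$ with $\|F_\delta(\gamma)-\gamma\|_\infty<\delta$ satisfies (5).

- If $\gamma_i>\delta$, then $g_i^2-s_i-\delta>-\delta$, so $r_i\ge1$.
- If $\gamma_i\le\delta$, then $p_i\le\delta H_{ii}\le\delta K^3\le\varepsilon$.

By the first case, Lemma A.3 applies and gives $\gamma_i\le\bar\gamma-1$ for all $i$. Hence $g_i^2-s_i<2\delta$ for all $i$.

Now apply Lemma A.2 with $\tau=K^3\bar\gamma$. Either $r_i<1$, or $s_i>1/(K^7\bar\gamma)$. In the latter case $r_i<1+2\delta K^7\bar\gamma=1+\varepsilon$. This proves (5).

**Hardness.** Take a Pure-Circuit instance. We may assume that each node is an input of at most one gate. Indeed, a node can be distributed through a tree of PURIFY gates, which copies the values $0$ and $1$ faithfully. Any solution of the new instance then restricts to a solution of the old one.

Build a network with one vertex per node, as follows.

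- For a NOR gate with inputs $j,j'$ and output $i$, add the edges $j\to i$ and $j'\to i$, and set $b_i=1$.
- For a PURIFY gate with input $j$ and outputs $i,l$, add new vertices $i',l'$ and the paths $j\to i'\to i$ and $j\to l'\to l$. Set $b_{l'}=3$ and $b_{i'}=b_i=b_l=1$.
- Add edges to new sink vertices, each with $b=1$, until every other vertex has out-degree exactly $2$.

Give every edge the label $5$, and put $\beta_i=5b_i$. Then $A_{ij}=50$ on edges, and $A_{ii}=5$ at every non-sink.

Fix an absolute constant $L\ge L_0$ with $C\nu\le0.01$, and let $\varepsilon_0=\nu^4$. The dataset $\mathcal D_L$ has $O(d)$ examples, each with at most three nonzero entries from a fixed finite set.

Let $\gamma$ be any $\varepsilon_0$-equilibrium, and let $u$ be as in Proposition 2.3. Since $u_i\ge0$, dividing $(Au-\beta)_i$ by $5$ cannot increase the magnitude of the minimum in that proposition. So every non-sink satisfies

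$$\Big|u_i-\Big(b_i-10\sum_{j\to i}u_j\Big)_+\Big|\le0.01.\tag{13}$$

Assign to vertex $i$ the value $0$ if $u_i\le0.01$, the value $1$ if $u_i\ge1/2$, and $\bot$ otherwise.

Consider a non-sink with $b_i=1$. If all its in-neighbors have value $0$, then (13) gives $u_i\ge0.79$. If one of them has value $1$, then $u_i\le0.01$. This verifies the NOR gates. It also shows that the vertices $i',i,l$ of a PURIFY gadget negate Boolean inputs.

For a PURIFY gate, (13) now gives four implications:

| Input | Intermediate value | Output value |
|---|---|---|
| $u_j\le0.01$ | $i'$ is $1$ | $i$ is $0$ |
| $u_j\ge0.1$ | $i'$ is $0$ | $i$ is $1$ |
| $u_j\le0.2$ | $l'$ is $1$ | $l$ is $0$ |
| $u_j\ge0.3$ | $l'$ is $0$ | $l$ is $1$ |

A Boolean input is thus copied to both outputs. The second or third row always applies, so at least one output is Boolean. The assignment solves the Pure-Circuit instance, and Lemma A.7 gives PPAD-hardness. ∎
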